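# FACET-BASED BLIND SEPARATION OF NONNEGATIVE SOURCE SIGNALS: THE GRAM CRITERION HAS APPROXIMATION EXPONENT 3/2 UNDER RANDOMIZED ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blind source separation (BSS) of nonnegative and dependent signals can be approached geometrically. Each facet of the data cone yields a candidate source, and Naanaa proposed to keep the $n$ candidates whose normalized Gram determinant $\Gamma$ is largest. His algorithm lists all the facets, which may be exponentially many, and he suspected that the selection itself is NP-hard.

This paper determines how well this criterion can be optimized on noiseless data. For $n$ mixtures and $m$ samples, we give a randomized polynomial-time algorithm that comes within a factor $(Cn^{3/2}\sqrt{\log m})^n$ of the optimum. Under the randomized exponential time hypothesis (ETH), the exponent $3/2$ cannot be lowered, even for data that admit sources with $\Gamma\ge(1-\varepsilon)^n$. If the sources are only required to be nonnegative, the optimal exponent under the same hypothesis is $1/2$. We also prove the suspected NP-hardness, even when the list of facets is given.

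## 1. INTRODUCTION

In blind source separation, one observes $n$ linear mixtures of $n$ unknown signals at $m$ sample points:

$$X=AS. \tag{1}$$

The mixing matrix $A$ is nonsingular and the rows of $S$ are the sources. In applications such as spectroscopy, the sources are nonnegative but not independent, so methods based on independence are not justified.

Geometric methods exploit the cone generated by the columns of $X$. The method of [2] uses its extreme directions. Naanaa [1] weakened the underlying assumption by using its facets. If each source vanishes at $n-1$ linearly independent samples, then each source is obtained by applying a facet normal to the data. Among these candidates, [1] seeks the $n$ that maximize the Gram determinant $\Gamma$ of the normalized signals. Facet identification was developed further in [3], and a normalized volume criterion in the same spirit appears in [4].

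The algorithm of [1] enumerates the facets, whose number may be of order $m^{\lfloor (n-1)/2\rfloor}$, and then selects greedily, with no stated guarantee. That paper conjectures that optimal selection is NP-hard, and suggests weakening the facet assumption. This raises two questions. How close to the optimum can one get without the enumeration? What does the facet assumption cost?

We answer both. Let $\Gamma_{\rm fac}$ be the optimum over facet candidates, and let $\Gamma_+\ge\Gamma_{\rm fac}$ be the optimum over all nonnegative solutions of (1). Throughout, $C$ is an absolute constant.

- In expected polynomial time, we find facet candidates with $\Gamma\ge\Gamma_+/(Cn^{3/2}\sqrt{\log m})^n$, and nonnegative sources with $\Gamma\ge\Gamma_+/(C\sqrt{n\log m})^n$ (theorem 8).
- Under ETH, no polynomial-time algorithm distinguishes $\Gamma_{\rm fac}\ge(1-\varepsilon)^n$ from $\Gamma_{\rm fac}\le n^{-(3/2-\varepsilon)n}$, or from $\Gamma_+\le n^{-(1/2-\varepsilon)n}$. Under P $\ne$ NP alone, the first statement holds with $1$ in place of $3/2$ (theorem 13).
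- Exact selection is NP-hard even when all candidates are listed (theorem 14).

Thus, for polynomially many samples and under randomized ETH, the best polynomial-time ratio is $n^{(3/2+o(1))n}$ with the facet assumption and $n^{(1/2+o(1))n}$ without it. The assumption was introduced to make the set of solutions finite, yet it makes the criterion harder by a factor $n^{1+o(1)}$ per source.

The closest earlier work concerns volume maximization. For an arbitrary explicit list of vectors, the problem is NP-hard and hard to approximate [5, 6], and Nikolov [7] approximates the Gram determinant within $e^{n+o(n)}$. These hardness results do not settle the conjecture of [1], where the list must consist of all the facet normals of the input cone. Finding a largest simplex in a polytope given by inequalities is NP-hard [8], and approximation in the oracle model is studied in [9]. Semidefinite relaxations related to ours are used for enclosing ellipsoids in [10]. We know of no earlier approximation guarantee for $\Gamma_{\rm fac}$ or $\Gamma_+$. Borrowed techniques are credited where they are used.

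Section 2 collects the geometric background. Section 3 develops the method and section 4 states the algorithm. Section 5 proves the matching lower bounds, and section 6 concludes.

## 2. ELEMENTS FROM CONVEX GEOMETRY

We write $\ge$ for the entrywise order, $\succeq$ for the positive semidefinite order, and $\|\cdot\|$ for the Euclidean norm. The input $X$ is a rational $n\times m$ matrix with $n\ge2$ and nonzero columns $x_1,\dots,x_m$. We assume that (1) holds for some $S\ge0$ of rank $n$.

### 2.1 The dual of the data cone

The data cone is $\mathscr X=cone(X)$ and its dual is $\mathscr X^*=\{w\mid X^Tw\ge0\}$. Both are pointed and have dimension $n$. Let $V$ be the row space of $X$.

**Properties 1**

(i) *The map $w\mapsto X^Tw$ is a linear bijection from $\mathscr X^*$ onto the cone of nonnegative vectors of $V$.*

(ii) *A nonzero $w\in\mathscr X^*$ is an extreme direction if and only if it is orthogonal to $n-1$ linearly independent columns of $X$, that is, normal to a facet of $\mathscr X$.*

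(iii) *Every rational $w\in\mathscr X^*$ is a sum of at most $n$ extreme directions, which can be found in polynomial time* [12].

We call $X^Tw$ a *candidate* when $w$ is an extreme direction. By (i), the candidates depend only on $V$.

### 2.2 Gram determinants

Let $gram(s_1,\dots,s_k)$ be the determinant of the matrix of inner products of $s_1,\dots,s_k$. It does not increase under orthogonal projection. For $S=WX$ with rows $s_i$, put

$$\Gamma(S)=\frac{gram(s_1,\dots,s_n)}{\prod_i\|s_i\|^2}=\frac{\det(XX^T)\,(\det W)^2}{\prod_i\|s_i\|^2}. \tag{2}$$

Then $\Gamma\le1$, with equality exactly for orthogonal signals.

### 2.3 Convex programs and complexity assumptions

We maximize determinants over bounded convex sets that contain a known ball of radius $2^{-\mathrm{poly}}$. The ellipsoid method [12] returns, in polynomial time, a feasible rational point whose determinant is within any fixed factor larger than 1 of the optimum. Convex quadratic programs are also solvable in polynomial time.

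We use ETH [11] in the form that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. Randomized ETH is the same statement for bounded-error algorithms.

## 3. METHOD

**Problem 1** *Given $X$, find a nonsingular $W$ for which $S=WX$ maximizes $\Gamma(S)$ subject to the two hypotheses below.*

**Hypothesis 1** $S\ge0$.

**Hypothesis 2** *Each row of $S$ vanishes on $n-1$ linearly independent columns of $S$.*

By property 1-(ii), the two hypotheses say that the rows of $S$ are candidates. Hence problem 1 is the selection problem of [1], and its optimum is $\Gamma_{\rm fac}$. The optimum under hypothesis 1 alone is $\Gamma_+$. We begin with the cost of restoring hypothesis 2.

**Lemma 3** *Let $S=WX\ge0$ with $W$ nonsingular. Any given row of $S$ can be replaced, in polynomial time, by a candidate so that $\Gamma$ decreases by a factor at most $n$.*

**Proof:** Write the corresponding row $w$ of $W$ as a sum of at most $n$ extreme directions $r_k$. The signals $X^Tr_k$ are nonnegative, so $\sum_k\|X^Tr_k\|^2\le\|X^Tw\|^2$. Let $\delta_k$ be the determinant obtained by putting $r_k$ in place of $w$, and let $\theta=\max_k|\delta_k|/\|X^Tr_k\|$. Then

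$$|\det W|\le\sum_k|\delta_k|\le\theta\sum_k\|X^Tr_k\|\le\theta\sqrt n\,\|X^Tw\|.$$

By (2), the maximizing $r_k$ has the required property. ∎

It therefore suffices to approximate $\Gamma_+$. We use the relaxation

$$\max\ \det M\quad\text{subject to}\quad M\succeq0,\quad X^TMX\ge0,\quad \mathrm{tr}(XX^TM)\le n. \tag{3}$$

Its feasible set is bounded. An interior point is a small multiple of $ww^T+\delta I$, where $w$ is interior to $\mathscr X^*$ and $\delta>0$ is small.

**Lemma 4** *If $M_*$ is optimal in (3), then $\Gamma_+\le\det(XX^T)\det M_*$.*

**Proof:** If $S=WX\ge0$ has unit rows, then $M=W^TW$ is feasible and $\Gamma(S)=\det(XX^T)\det M$. ∎

To round (3), we approximate $M$ from both sides by a second moment of vectors of $\mathscr X^*$. The vectors $Mx_j$ belong to $\mathscr X^*$, but they may represent some directions poorly. The next lemma shows that $\mathscr X^*$ is wide in those directions.

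**Lemma 5** *Let $a_1,\dots,a_m$ be nonzero vectors spanning $\mathbb R^n$, with $a_i^Ta_j\ge0$ for all $i,j$. Among the matrices*

$$H=\sum_jd_ja_ja_j^T\preceq I,\qquad d_j\ge0, \tag{4}$$

*let $H_*$ have maximal determinant. If $H$ satisfies (4) and $\det H\ge0.9\det H_*$, then some $u$ with $\|u\|^2\le2$ satisfies*

$$a_j^Tu\ge\big(a_j^TH^{-1}a_j/n\big)^{1/2}\quad\text{for all }j. \tag{5}$$

**Proof:** Let $d_j$ be the weights of $H_*$. The program is strictly feasible, so the optimality conditions for $\ln\det$ give a matrix $Y\succeq0$ with

$$Y(I-H_*)=0,\qquad a_j^TH_*^{-1}a_j\le a_j^TYa_j,$$

and with equality on the right whenever $d_j>0$. Put $y_j=\|Y^{1/2}a_j\|$. Then $\sum_jd_jy_j^2=n$.

Since $Y^{1/2}H_*=Y^{1/2}$, we have $Y^{1/2}a_j=\sum_id_i(a_i^Ta_j)Y^{1/2}a_i$. All the coefficients are nonnegative, so the triangle inequality gives

$$y_j\le a_j^T\mu,\qquad\text{where }\mu=\sum_id_iy_ia_i.$$

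For a unit vector $v$, the Cauchy–Schwarz inequality gives $(v^T\mu)^2\le n\,v^TH_*v\le n$. Hence $\|\mu\|^2\le n$.

Let $\lambda_i$ be the eigenvalues of $H_*^{-1}H$. Optimality of $H_*$ gives $\sum_i\lambda_i\le n$, so $\sum_i(\ln\lambda_i-\lambda_i+1)\ge\ln0.9$. Every term is nonpositive, and a term with $\lambda_i\le1/2$ would be below $-0.19<\ln0.9$. Thus $H\succeq H_*/2$, and $u=\sqrt{2/n}\,\mu$ satisfies (5). ∎

Put $L=\lceil2\ln(800mn^2)\rceil$ and $\rho=\lceil\sqrt{nL}\rceil=O(\sqrt{n\log m})$. The next proof combines conditioning of pseudo-moments, as in [14], with the random sign rounding of [13].

**Lemma 6** *Let $M\succ0$ satisfy $X^TMX\ge0$. In expected polynomial time, one can find $w_k\in\mathscr X^*$ and $\lambda_k\ge0$ such that $M'=\sum_k\lambda_kw_kw_k^T$ satisfies*

$$M/(4\rho)\preceq M'\preceq6M.$$

**Proof:** Change coordinates so that $M=I$ and the data vectors become $a_j=M^{1/2}x_j$. Then $a_i^Ta_j\ge0$, so every $a_j$ lies in the dual cone. The computations can be carried out in the original coordinates with the inner product $w^TM^{-1}w'$, so $M^{1/2}$ is never needed.

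Compute $H$ as in lemma 5. Round the right-hand sides of (5) upward by at most ten percent and minimize $\|u\|$. This gives a vector $u$ satisfying (5) with $\|u\|^2\le3$.

Put $\Sigma=(\rho I+\rho^2H)^{-1}$. An $LDL^T$ factorization with rounded square roots gives vectors $v_1,\dots,v_n$ with $\Sigma/2\preceq\sum_lv_lv_l^T\preceq\Sigma$. By (5),

$$\sum_l(a_j^Tv_l)^2\le a_j^TH^{-1}a_j/\rho^2\le(a_j^Tu)^2/L.$$

Draw $T=40n^2$ independent uniform sign vectors $\sigma^k\in\{\pm1\}^n$, and let $g_k=\sum_l\sigma_l^kv_l$. By Hoeffding's inequality, all the vectors $u\pm g_k$ lie in the dual cone except with probability at most $2mTe^{-L/2}\le0.1$. Moreover,

$$\mathbb E\Big\|\frac1T\sum_k\sigma^k(\sigma^k)^T-I\Big\|_F^2=\frac{n(n-1)}T\le\frac1{40},$$

so this norm is at most $1/2$ with probability at least $0.9$. Both events can be checked, and we repeat the draw until they hold.

Take the vectors $a_j$ with the weights $d_j$ of $H$, and the vectors $u\pm g_k$ with weights $1/(2T)$. Then

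$$M'=H+uu^T+\frac1T\sum_kg_kg_k^T.$$

Hence $M'\preceq(1+3+3/2)I$ and $M'\succeq H+\Sigma/4$. Finally, $H+\Sigma\succeq I/\rho$, because $z+1/(1+z)\ge1$ for $z\ge0$. ∎

The selection is the greedy procedure of Dvoretzky and Rogers [15], run in the metric defined by $M'$.

**Lemma 7** *Let $M'=\sum_k\lambda_kw_kw_k^T\succ0$, with $\lambda_k\ge0$ and $\mathrm{tr}(XX^TM')\le6n$. In polynomial time, one can select $n$ of the $w_k$ whose signals satisfy*

$$\Gamma\ge\det(XX^T)\det M'\,(6e)^{-n}.$$

**Proof:** Use the inner product $w^TM'^{-1}w'$, with norm $\|\cdot\|_*$. At step $i$, let $\Pi$ project onto the orthogonal complement of the $i-1$ vectors already selected. We have

$$\sum_k\lambda_k\|\Pi w_k\|_*^2=n-i+1,\qquad\sum_k\lambda_k\|X^Tw_k\|^2\le6n.$$

Select the nonzero $w_k$ that maximizes $\|\Pi w_k\|_*^2/\|X^Tw_k\|^2$. This ratio is at least $(n-i+1)/(6n)$. The product of the $n$ numerators is $(\det W)^2/\det M'$. The claim follows from (2) and $n!\ge(n/e)^n$. ∎

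## 4. ALGORITHM

Function 1 assembles these steps. It meets facets only in step 4, where it examines at most $n^2$ of them.

---

**Function 1** GramSeparation$(X)\to(A,S)$

1. $M\longleftarrow$ a feasible point of (3) with at least half the optimal determinant
2. $(w_k,\lambda_k)_k\longleftarrow$ the weighted vectors of lemma 6
3. $W\longleftarrow$ the selection of lemma 7
4. apply lemma 3 to each row of $W$ in turn
5. $S\longleftarrow WX$, $\ A\longleftarrow W^{-1}$

---

**Theorem 8** *Function 1 runs in expected polynomial time. Its output satisfies hypotheses 1 and 2, and*

$$\Gamma(S)\ge\Gamma_+\big/\big(Cn^{3/2}\sqrt{\log m}\big)^n.$$

*Without step 4, its output satisfies hypothesis 1 and $\Gamma(S)\ge\Gamma_+/(C\sqrt{n\log m})^n$.*

**Proof:** Lemma 6 gives $\mathrm{tr}(XX^TM')\le6n$ and $\det M'\ge(4\rho)^{-n}\det M$. By lemmas 4 and 7, after step 3 we have $\Gamma\ge\frac12(24e\rho)^{-n}\Gamma_+$. Step 4 loses a factor at most $n^n$. ∎

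## 5. RESULTS

We now show that both exponents of theorem 8 are optimal. Let $\Phi$ be a 3-CNF formula on $\nu$ variables. All asymptotic notation refers to $\nu\to\infty$.

We first encode $\Phi$ in a polytope, which accounts for the loss of $\sqrt n$ per source in the rounding. We then encode it in a directed graph, which accounts for the loss of $n$ per source in lemma 3. The data matrix is built so that the two losses multiply.

### 5.1 A polytope whose concentrated points certify satisfiability

Let $d=\lceil\sqrt{2\nu}\rceil$, and let $p$ be the least prime exceeding $d^{\lceil\ln d\rceil}$. Set

$$h=\ln p+2,\qquad r=\lceil12h\rceil+4,\qquad f=(d+3)r+1,$$
$$t=f\lceil\sqrt d\rceil,\qquad D=p^f,\qquad N=p^t.$$

Then $p$ grows faster than any power of $\nu$, and $t=O(d^{3/2}\ln^2d)<p$. Also, $N$ is a power of $D$, and

$$D=N^{o(1)},\qquad N=\exp\big(O(\nu^{3/4}\ln^4\nu)\big). \tag{6}$$

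There are $t$ *players*, identified with $1,\dots,t\in\mathbb F_p$. A *table* is a polynomial $c(Y)=b+Yg(Y)$ over $\mathbb F_p$ with $\deg g<d$. Name the variables of $\Phi$ by distinct pairs $(j,l)$ with $1\le j\le l\le d$. The table $c_j=b_j+Yg_j$ of player $j$ declares variable $(j,l)$ true if and only if $g_j(l)\ne0$.

Tables held by a set $Q$ of players are *consistent* if $g_j(l)=g_l(j)$ for all $j,l\in Q$, and if they falsify no clause whose variables they all determine. A *local law* gives, for each $Q$ with $|Q|\le r$, a distribution on consistent tables, and these distributions agree on common players.

The symmetry condition comes from key distribution [22]. The square-root scale is that of birthday repetition [17]. The conditioning step in the next proof is correlation rounding [16]. Entropy is denoted by $\mathrm{Ent}$ and measured in nats.

**Lemma 9** *If some local law has a set $J$ of $2d$ players with $\mathrm{Ent}(c_j)\le h$ for all $j\in J$, then $\Phi$ is satisfiable.*

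**Proof:** Draw $j_1,j_2,\dots$ independently and uniformly from $J$. For $0\le s\le r-3$, put

$$h_s=\mathbb E\,\mathrm{Ent}(g_{j_{s+1}}\mid g_{j_1},\dots,g_{j_s}).$$

Since $h_0\le h$, some $s<r-3$ has $h_s-h_{s+1}\le h/(r-3)<1/12$. This difference is the mean conditional mutual information between the polynomials of two further random players. We can therefore fix $j_1,\dots,j_s$ and values of their polynomials so that, conditionally,

$$\mathbb E_{j,l\in J}\,I(g_j;g_l)<1/12.$$

The conditional law is still defined on any three players. Since $g_j(l)=g_l(j)$ is a function of each of $g_j$ and $g_l$, we have $\mathrm{Ent}(g_j(l))\le I(g_j;g_l)$.

Let $\delta(Z)$ be the probability that two independent copies of $Z$ differ, so that $\delta(Z)\le\mathrm{Ent}(Z)$. Distinct polynomials of degree less than $d$ differ on more than half of $J$. Thus every player $l$ satisfies

$$\delta(g_l)\le2\,\mathbb E_{j\in J}\,\delta(g_l(j)). \tag{7}$$

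Averaging (7) over $l\in J$ gives $\mathbb E_{j\in J}\,\delta(g_j)<1/6$. For an arbitrary player $l$, we have $\delta(g_l(j))=\delta(g_j(l))\le\delta(g_j)$, so (7) gives $\delta(g_l)<1/3$.

Each $g_l$ therefore takes its most likely value with probability greater than $2/3$. The at most three players involved in a clause take these values simultaneously with positive probability. By consistency, the assignment read from the most likely values satisfies every clause. ∎

**Lemma 10** *In time polynomial in $N$, one can construct a polytope $B\subseteq[0,1]^{N_0}$, with $N_0\le3N^2D/p$, and a set $U$ of $N^2$ of its coordinates, with the following properties.*

(i) *$B$ is defined by $\xi\ge0$, homogeneous linear equations, and one equation $\xi_0=1$.*

(ii) *If $\Phi$ is satisfiable, $B$ contains $N$ points with 0/1 coordinates whose supports in $U$ partition $U$ into blocks of size $N$.*

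(iii) *If $\Phi$ is unsatisfiable, then $\sum_{u\in U}\xi_u^2\le\beta$ on $B$, where $\beta=N^{o(1)}$.*

**Proof:** The construction is of Sherali–Adams type [21]. A *record* $\pi$ assigns to each player in some set either a table or a pair $(i,v)\in\mathbb F_p^2$, and contains at most $r$ tables. The pair $(i,v)$ stands for the statement $c(i)=v$. There is one coordinate $\xi(\pi)$ for each record, so

$$N_0\le(1+tp^{d+1})^r(1+p^2)^t\le3N^2D/p.$$

We require $\xi\ge0$ and $\xi(\emptyset)=1$, and we require $\xi(\pi)=0$ when the tables of $\pi$ are inconsistent. For each $\pi$ with fewer than $r$ tables and each player $j$ outside $\pi$, we also require

$$\xi(\pi)=\sum_c\xi(\pi,j{:}c),\qquad\xi(\pi,j{:}(i,v))=\sum_{c:\,c(i)=v}\xi(\pi,j{:}c). \tag{8}$$

Deleting first the tables and then the pairs of a record shows that $\xi(\pi)\le1$. Let $U$ consist of the records that give a pair to every player. This proves (i).

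For (ii), interpolate a satisfying assignment by a symmetric polynomial $G(Y,Y')$ of degree less than $d$ in each variable, and put $g_j=G(j,\cdot)$. Each $b\in\mathbb F_p^t$ defines consistent tables $c_j=b_j+Yg_j$. The indicator of the records that agree with these tables lies in $B$. It contains $N$ records of $U$, and each record of $U$ agrees with exactly one $b$.

For (iii), fix $\xi\in B$. For a set $A$ of players, let $F_A$ be the sum of $\xi(\pi)^2$ over the records that give a pair to each player of $A$ and nothing to the others. By (8), these $\xi(\pi)$ sum to $p^{|A|}$. Hence $F_A\le p^{|A|}$.

Now let $|A|>2d$, and take such a record $\pi=(i_j,v_j)_{j\in A}$ with $\xi(\pi)>0$. It defines a local law as follows. The probability of the tables $c_Q$ is $\xi(\pi_{A\setminus Q},c_Q)/\xi(\pi)$ if $c_j(i_j)=v_j$ for all $j\in A\cap Q$, and is zero otherwise. Equations (8) show that these are distributions and that they agree on common players. By lemma 9, some $j\in A$ has $\mathrm{Ent}(c_j)>h$ under this law. Charge $\pi$ to such a player.

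Fix $j$ and the restriction $\pi'$ of $\pi$ to $A\setminus\{j\}$, with $\xi(\pi')>0$. Put $\mu(c)=\xi(\pi',j{:}c)/\xi(\pi')$. Call a table *light* if $\mu(c)\le1/p$. Fewer than $p$ tables are not light. Let $\mu(i,v)$ be the mass of the tables with $c(i)=v$, and let $\mu'(i,v)$ be the mass of the light ones among them.

For $\pi=(\pi',j{:}(i,v))$, we have $\xi(\pi)=\xi(\pi')\mu(i,v)$, and the law of $c_j$ is $\mu$ conditioned on $c(i)=v$. Its entropy is at most

$$\ln2+\ln p+\Lambda\,\frac{\mu'(i,v)}{\mu(i,v)},\qquad\text{where }\Lambda=(d+1)\ln p.$$

If $\pi$ is charged to $j$, it follows that $\mu(i,v)\le\Lambda\mu'(i,v)$. Distinct tables agree at no more than $d$ points, so

$$\sum_{i,v}\mu'(i,v)^2\le d+p\sum_{c\text{ light}}\mu(c)^2\le d+1.$$

Summing over $\pi'$ and $j$ gives $F_A\le\Lambda^2(d+1)\sum_{j\in A}F_{A\setminus\{j\}}$. Iterating down to sets of size $2d$, we obtain

$$\sum_{u\in U}\xi_u^2\le\big(t\Lambda^2(d+1)\big)^tp^{2d}=:\beta.$$

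Since $t\Lambda^2(d+1)=p^{o(1)}$ and $d=o(t)$, we have $\beta=N^{o(1)}$. ∎

### 5.2 A graph whose long cycles certify satisfiability

The next lemma is a simple form of the hardness of long directed cycles [19].

**Lemma 11** *For every $k\ge3$, one can construct, in time polynomial in $k$ and $\nu$, a directed graph with between $k$ and $k\nu^{O(1)}$ arcs and the following properties. If $\Phi$ is satisfiable, it has a simple cycle of length at least $k$. Otherwise, all its simple cycles have length at most $\ell=\nu^{O(1)}$. The implied constants do not depend on $k$.*

**Proof:** By [18], it is NP-complete to decide whether a directed graph with distinct terminals $s_1,t_1,s_2,t_2$ has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Reduce $\Phi$ to such a graph and take $k$ copies of it. Add the arcs $t_1^i\to s_1^{i+1}$ and $t_2^{i+1}\to s_2^i$ for $i<k$, together with $t_1^k\to s_2^k$ and $t_2^1\to s_1^1$.

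If the two paths exist, they form a cycle through all the copies. Conversely, consecutive copies are joined by exactly one arc in each direction. A simple cycle that meets three consecutive copies must therefore cross the middle one from $s_1$ to $t_1$ and from $s_2$ to $t_2$, along disjoint paths. If $\Phi$ is unsatisfiable, every simple cycle thus lies in at most two copies. ∎

### 5.3 The data matrix

**Lemma 12** *Let $B,U,N,\beta$ have properties (i)–(iii) of lemma 10, with an arbitrary bound $\beta$. Let a graph with arc set $E$ have the two cycle properties of lemma 11, with bounds $k\le|E|$ and $\ell$. Let $D$ be a prime power with $N=D^e$ for some integer $e\ge0$. Put $q=N^2(D-1)$, and assume that*

$$q\ge\nu(|E|+N_0),\qquad\ln q=o(\nu),\qquad kN\ge\nu.$$

*In time polynomial in $q$ and the size of $B$, one either proves $\Phi$ unsatisfiable or constructs a data matrix with $q\le n\le(1+1/\nu)q$ and $m\le2n$ such that:*

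(a) *if $\Phi$ is satisfiable, then $\Gamma_{\rm fac}\ge(1-o(1))^n$;*

(b) *otherwise, $\Gamma_{\rm fac}\le2^n\gamma^q$, where $\gamma=4\nu\beta\ell/(kN)$.*

*If the graph is a single loop and $k=\ell=1$, then (b) also holds for $\Gamma_+$.*

**Proof:** Let $Z$ be the polytope of nonnegative circulations $z\in\mathbb R^E$ whose entries sum to 1. Its vertices are the normalized indicators of simple cycles. A cycle of length $\lambda$ has $\|z\|^2=1/\lambda$.

If $Z$ or $B$ is empty, or if some $\xi_u$ with $u\in U$ vanishes on all of $B$, then $\Phi$ is unsatisfiable. Linear programming detects these cases, so we assume that none occurs.

*Construction.* Let $\mathscr L$ be the linear span of $Z\times B$. Its dimension $n_0$ is at most $|E|+N_0\le q/\nu$.

We first choose coordinates on $\mathscr L$. Let $\phi_1$ be the sum of the entries of $z$, and let $b_1$ be a vertex of $Z\times B$. For $i=2,\dots,n_0$, take a nonzero linear form $\phi_i$ on $\mathscr L$ that vanishes at $b_1,\dots,b_{i-1}$. Let the vertex $b_i$ maximize $|\phi_i|$, and rescale so that $\phi_i(b_i)=1$. The forms $\psi_1=\phi_1$ and $\psi_i=\phi_1+\phi_i$ take values in $[0,2]$ on $Z\times B$, and $\det(\psi_i(b_l))_{i,l}=1$.

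Introduce coordinates $y_{u,\tau}$ for $u\in U$ and $\tau\in\mathbb F_D$. Put $m=|E|+N^2D+N_0+n_0$, $\alpha=\lfloor\sqrt{kN/\nu}\rfloor$ and $\eta=1/(2\nu m)$. Let $V\subseteq\mathbb R^m$ consist of the vectors

$$s(z,\xi,y)=\big(\alpha z,\ y,\ \eta\xi,\ \eta\psi(z,\xi)\big),\qquad(z,\xi)\in\mathscr L,\quad\sum_\tau y_{u,\tau}=\xi_u.$$

Let the rows of $X$ be a basis of $V$, and delete any zero columns. Then $n=n_0+q$. Since $D-1\ge\nu$, we have $m\le2n$ for large $\nu$.

The nonnegative vectors of $V$ form the cone over $s(Z\times P)$, where

$$P=\Big\{(\xi,y)\ \Big|\ \xi\in B,\ y\ge0,\ \sum_\tau y_{u,\tau}=\xi_u\Big\}.$$

This cone spans $V$, because no $\xi_u$ vanishes on all of $B$. So $X$ is an admissible input. Up to scaling, its candidates are the vectors $s(z,\xi,y)$ where $z$ is a vertex of $Z$ and $(\xi,y)$ is a vertex of $P$.

Let $V_0\subseteq V$ be the $q$-dimensional subspace on which $z=0$ and $\xi=0$. Its orthogonal complement $V_1$ in $V$ is defined by $y_{u,\tau}=\xi_u/D$.

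*Proof of (b).* The projection of a candidate $s$ on $V_0$ has squared norm at most $\|y\|^2\le\sum_u\xi_u^2\le\beta$. On the other hand,

$$\|s\|^2\ge\alpha^2/\ell\ge kN/(4\nu\ell).$$

A normalized candidate therefore has squared norm at most $\gamma$ in $V_0$. Write $n$ normalized candidates as the rows of a square matrix, in an orthonormal basis adapted to $V_0\oplus V_1$. Hadamard's inequality for the columns and the inequality of means give

$$\Gamma\le(n\gamma/q)^q(n/n_0)^{n_0}\le2^n\gamma^q.$$

For a single loop, $\|z\|=1$ throughout $Z$. The same argument then applies to all nonnegative signals.

*Proof of (a).* Let $z$ correspond to a cycle of length at least $k$. Take one of the $N$ points $\xi$ of lemma 10-(ii), and label the $N$ elements $u$ of its block by the vectors $\omega(u)\in\mathbb F_D^e$. For $a\in\mathbb F_D^e$ and $b\in\mathbb F_D\setminus\{0\}$, set $y_{u,\tau}=1$ if $u$ is in the block and $\tau=a\cdot\omega(u)+b$, and set $y_{u,\tau}=0$ otherwise.

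The point $(\xi,y)$ has 0/1 coordinates, so it is a vertex of $P$. We obtain $N\cdot N\cdot(D-1)=q$ candidates, each with

$$\|s\|^2\le\alpha^2/k+N+4m\eta^2\le N(1+2/\nu).$$

Consider their projections on $V_0$. Those from different blocks are orthogonal. Within a block, the inner product is the number of points at which the two affine functions agree, minus $N/D$. This is zero when the two vectors $a$ differ. For a fixed block and a fixed $a$, the Gram matrix is $N(I-\mathbf 1\mathbf 1^T/D)$, of order $D-1$, with determinant $N^{D-1}/D$. The $q$ projections therefore have Gram determinant $N^qD^{-N^2}$.

Complete the family with the $n_0$ nonnegative vectors of $V_1$ that lie above $b_1,\dots,b_{n_0}$. Projection on the $\psi$ coordinates shows that their Gram determinant is at least $\eta^{2n_0}$, so they span $V_1$. Their squared norms are at most $\alpha^2+N^2+1=n^{O(1)}$. The whole family thus has

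$$\Gamma\ge n^{-O(n_0)}\,D^{-q/(D-1)}\,(1+2/\nu)^{-q}.$$

Lemma 3 replaces the last $n_0$ vectors by candidates, at a further cost of $n^{n_0}$. Since $n_0\ln n=o(n)$ and $D>\nu$, the result is $(1-o(1))^n$. ∎

**Theorem 13** *Fix $\varepsilon\in(0,1/2)$, and consider inputs with $m\le2n$. No polynomial-time algorithm distinguishes $\Gamma_{\rm fac}\ge(1-\varepsilon)^n$ from*

(i) $\Gamma_{\rm fac}\le n^{-(3/2-\varepsilon)n}$, *unless ETH fails;*

(ii) $\Gamma_+\le n^{-(1/2-\varepsilon)n}$, *unless ETH fails;*

(iii) $\Gamma_{\rm fac}\le n^{-(1-\varepsilon)n}$, *unless* P = NP.

*Under randomized ETH, (i) and (ii) also hold for bounded-error algorithms.*

**Proof:** For (i), apply lemma 12 to the polytope of lemma 10 and the graph of lemma 11 with $k=N^2$. Since $p$ exceeds every power of $\nu$, for large $\nu$ we have

$$\nu(|E|+N_0)\le N^2\big(\nu^{O(1)}+3\nu D/p\big)\le q.$$

By (6), $\ln q=o(\nu)$, $n=N^{2+o(1)}$ and $\gamma=N^{-3+o(1)}$. The bound in lemma 12-(b) is therefore $n^{-(3/2-o(1))n}$. The reduction takes time polynomial in $N$, which is $2^{o(\nu)}$.

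For (ii), use the same polytope and a single loop. Now $\gamma=N^{-1+o(1)}$, which gives $\Gamma_+\le n^{-(1/2-o(1))n}$.

For (iii), take $B=\{1\}$ and $N=N_0=\beta=1$. Take $k=\nu^a$ for a constant $a$, and let $D$ be the least power of two exceeding $\nu(|E|+1)$. Then $n\le k\nu^{O(1)}$ and $\gamma\le\nu^{O(1)}/k$, with constants independent of $a$. Choosing $a$ large gives the claim by a polynomial-time reduction. ∎

The value of $\Gamma$ at a proposed solution can be computed exactly. Hence an algorithm that beat either exponent of theorem 8 would decide the corresponding case of theorem 13.

### 5.4 Selection from the complete list of facets

It remains to prove the conjecture of [1] in its literal form, in which the facets have already been enumerated. The use of odd cycles to control determinants follows [6].

**Theorem 14** *Problem 1 is NP-hard even if the complete list of candidates is given, $m=2n+1$, and there are only $n(n-1)$ candidates.*

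**Proof:** We reduce from the NP-complete problem of partitioning the $n$ vertices of a graph into triangles [20]. Put $\theta=1/(10n)$ and $\tau=\theta/(1-\theta)$. For $i\ne j$, let $\theta_{ij}=\theta$ if $ij$ is an edge and $\theta_{ij}=2\theta$ otherwise. Put $\tau_{ij}=\theta_{ij}/(1-\theta_{ij})$.

The columns of $X$ are $\mathbf 1$, the vectors $\eta e_i$, and the vectors $\eta\big(\sum_{j\ne i}e_j/\tau_{ij}-e_i\big)$. The section $\mathbf 1^Tw=1$ of $\mathscr X^*$ is a simplex with its corners cut off. The cuts are disjoint, so its vertices are

$$v_{ij}=(1-\theta_{ij})e_i+\theta_{ij}e_j,\qquad i\ne j.$$

Choose $\eta>0$, of polynomial size, so that $1\le\|X^Tv_{ij}\|^2\le1+\tau^3/(2n)$ for all $i\ne j$. Put $\Delta=(1-\theta)^n(1+\tau^3)^{n/3}$.

Let the rows of $W$ be $n$ of these vertices. If two come from the same corner, their difference has $\ell_1$ norm at most $4\theta$. Then $|\det W|\le4\theta\le(1-\theta)^n$.

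Otherwise, the rows are $v_{i\sigma(i)}$ for a map $\sigma$ without fixed points, and

$$|\det W|=\prod_i(1-\theta_{i\sigma(i)})\prod_{\text{cycles }O\text{ of }\sigma}\Big(1-\prod_{i\in O}(-\tau_{i\sigma(i)})\Big).$$

Only odd cycles contribute factors larger than 1, and there are at most $n/3$ of them. If $\sigma$ uses a non-edge, then

$$|\det W|\le(1-\theta)^n(1-\tau)(1+27\theta^3)^{n/3}\le(1-\theta)^n.$$

If $\sigma$ uses only edges, then $|\det W|=\Delta$ when its cycles partition the graph into triangles, and $|\det W|\le\Delta/(1+\tau^3)$ otherwise.

By (2), $\Gamma_{\rm fac}/\det(XX^T)$ is at least $\Delta^2/(1+\tau^3)$ when a partition exists, and at most $\Delta^2/(1+\tau^3)^2$ when none exists. ∎

## 6. CONCLUSION

We have determined the approximation exponent of the Gram criterion for nonnegative sources. For polynomially many noiseless samples and under randomized ETH, it is $3/2$ when the sources must correspond to facets of the data cone, and $1/2$ when they need only be nonnegative. One algorithm, which does not enumerate the facets, attains both. With the complete list of facets, exact selection remains NP-hard, but the exponent drops to zero by [7].

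These are worst-case statements about the value of the criterion. They do not bound the distance from the computed sources to the true ones. Under P $\ne$ NP alone, we proved the exponent $1$ for facet candidates, and our proof of $3/2$ needs ETH. Removing that assumption and treating noisy mixtures are natural next steps.
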